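# Learning Horn Definitions: A Short Proof by Counting Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-recursive Horn definition describes one predicate by rules whose conditions mention only other predicates. Reddy and Tadepalli showed that such definitions are exactly learnable from entailment with equivalence and membership queries. We give a short, self-contained proof of their theorem, allowing function symbols and unbounded arity. The learner only adds clauses, and no two of its clauses that are subsumed by the same target clause have the same number of variables. Hence a target with $n$ clauses, each with at most $v$ variables, is learned from at most $n(v+1)$ counterexamples.

**Keywords** Horn Definition, Learning from Entailment, Queries, Least General Generalization, PAC-learning.

## §1 Introduction

In *learning from entailment* [6], a learner must identify an unknown theory from information about which clauses follow from it. Reddy and Tadepalli [10] showed that equivalence and membership queries [1] suffice to do this in polynomial time when the theory is a first-order non-recursive Horn definition. For clauses without function symbols, the result has also been proved in database theory, for schema mappings and conjunctive queries [3, 4].

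These learners merge a counterexample with a hypothesis clause, prune the result, and put it in place of the old clause. For a target with several clauses, the analysis has two parts. One maintains a correspondence between hypothesis clauses and target clauses through all revisions. The other bounds the number of revisions. The second part is sensitive to function symbols: the count in [10] assumes that each revision adds a variable, which can fail in their presence (see Section 4).

We replace both parts by one pigeonhole argument. Two changes to the learner make this possible.

- Pruning may replace a compound term by a variable, a step borrowed from Arias and Khardon [2]. We show that every entailed clause strictly more general than a pruned clause then has more variables.
- No clause is ever revised or removed. A counterexample is merged with the eligible clause that has the *most variables*, and the result is added to the hypothesis.

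A new clause therefore has more variables than every earlier clause subsumed by the same target clause. No correspondence needs to be maintained.

Section 2 fixes notation and recalls least general generalization. Section 3 states the learning problem, gives the algorithm and proves the theorem. Section 4 compares the proof with earlier ones.

## §2 Preliminaries

Terms, atoms and substitutions have their usual meanings, and every symbol has one arity. We fix a *goal predicate* $q$.

**Definition 2.1** A **clause** is a universally quantified implication *body* $\rightarrow$ *head*. The head is an atom with predicate $q$, and the body is a finite, possibly empty, set of atoms with other predicates. We also regard a clause as a set of literals, with the head positive and the body atoms negated. A **non-recursive Horn definition** is a finite set of clauses.

**Definition 2.2** For a clause $g$, let $|g|$ be the number of its literals and $\mathrm{var}(g)$ the number of its distinct variables. The **length** of a term, atom or clause is its number of occurrences of variables, constants, function symbols and predicate symbols. A term is **compound** if it is neither a variable nor a constant.

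**Definition 2.3** We write $D \succeq g$, and say that $D$ **subsumes** $g$, when $D\theta \subseteq g$ for some substitution $\theta$.

Subsumption is transitive, and $D \succeq g$ implies $D \models g$.

**Definition 2.4** The **least general generalization** of two terms, or two atoms, with the same leading symbol $f$ of arity $r \ge 0$ is

$$lgg\big(f(s_1,\dots,s_r),\,f(t_1,\dots,t_r)\big)=f\big(lgg(s_1,t_1),\dots,lgg(s_r,t_r)\big).$$

For any other pair of terms, $lgg(s,t)$ is a variable $z_{s,t}$ reserved for that pair. For clauses $g$ and $h$, the head of $lgg(g,h)$ is the $lgg$ of the two heads. Its body consists of all $lgg(A,B)$, where $A$ and $B$ are body atoms of $g$ and $h$, respectively, with the same predicate.

The construction and its properties are due to Plotkin [9].

**Lemma 2.1** Let $C$, $g$ and $h$ be clauses.

1. $lgg(g,h)$ subsumes both $g$ and $h$, and its length is at most $|h|$ times that of $g$.
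2. If $C \succeq g$ and $C \succeq h$, then $C \succeq lgg(g,h)$.

**Proof.** (1) The substitution $z_{s,t}\mapsto s$ takes each $lgg(A,B)$ to $A$, and $z_{s,t}\mapsto t$ takes it to $B$. In particular, $lgg(A,B)$ is no longer than $A$. Each atom $A$ of $g$ is paired with at most $|h|$ atoms.

(2) Let $C\alpha\subseteq g$ and $C\beta\subseteq h$. Put $x\gamma=lgg(x\alpha,x\beta)$ for each variable $x$ of $C$. By induction on $s$, we have $s\gamma=lgg(s\alpha,s\beta)$ for every term or atom $s$ of $C$. Hence $C\gamma\subseteq lgg(g,h)$. □

## §3 Learning Horn Definitions

We begin with the learning model and the meaning of its membership queries, and then turn to the algorithm.

### 3.1 Learning Problem

The model is that of [10]. The unknown target $\Sigma$ is a non-recursive Horn definition. We call a clause $g$ *entailed* if $\Sigma\models g$.

**Definition 3.1** An *example* is a ground clause, and it is *positive* if it is entailed. A *membership query* asks whether a given example is positive. An *equivalence query* submits a non-recursive Horn definition $H$. The answer is *yes* if $H$ is logically equivalent to $\Sigma$. Otherwise it is a *counterexample*, that is, an example that follows from exactly one of $H$ and $\Sigma$.

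**Definition 3.2** A learner *exactly learns* non-recursive Horn definitions if, for every $\Sigma$, it uses these queries to output a definition equivalent to $\Sigma$, in time polynomial in the size of $\Sigma$ and the size of the largest counterexample.

As in [10], the learner can use new constants, which do not occur in $\Sigma$. A clause is entailed if and only if the example obtained by replacing its variables with distinct new constants is positive. Thus any test of the form $\Sigma\models g$ costs one membership query.

### 3.2 Strong Compactness

The following standard fact is known as strong compactness [8, 10]. It is the step that depends on the absence of recursion.

**Lemma 3.1** Every entailed clause $g$ is subsumed by some clause of $\Sigma$.

**Proof.** Let $M$ be the interpretation whose domain is the set of all terms, including those with variables, and in which constants and function symbols denote themselves. Its true atoms are

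- (a) the body atoms of $g$, and
- (b) the head of each $C\theta$ such that $C\in\Sigma$ and the body of $C\theta$ is contained in the body of $g$.

Atoms of kind (b) have predicate $q$, so they occur in no body. Hence $M$ satisfies $\Sigma$, and therefore $g$. When each variable is assigned to itself, the body of $g$ is true, and so its head is true. The head has predicate $q$, so it is of kind (b). This gives $C\theta\subseteq g$. □

### 3.3 Learnability of Non-recursive Horn Definitions

**Definition 3.3** A **cut** of a clause is obtained either by deleting one body atom, or by replacing all occurrences of one compound term by a single new variable. A clause is **tight** if it is entailed and none of its cuts is entailed.

A cut of $g$ subsumes $g$ and is shorter than $g$. So if $g$ is entailed, the procedure Tighten of Fig. 1 stops and returns a tight clause that subsumes $g$.

```
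Learn
1. H := {}
2. while the equivalence query for H returns a counterexample e do
3.     P := {h in H : lgg(e,h) is entailed}
4.     if P is empty then g := Tighten(e)
5.     else choose h in P with the most variables; g := Tighten(lgg(e,h))
6.     add g to H
7. return H

Tighten(g)
1. while some cut g' of g is entailed do g := g'
2. return g
```

Fig. 1 A learner that only adds clauses

**Example 3.1** Let $\Sigma=\{\,p_1(x,y)\rightarrow q(x);\ \ p_2(x)\rightarrow q(f(x))\,\}$, and let $a$ and $b$ be constants. One possible run is the following.

| Counterexample | $P$ | Clause added |
|---|---|---|
| $p_1(a,a),\,p_2(b)\rightarrow q(a)$ | empty | $h_1:\ p_1(a,a)\rightarrow q(a)$ |
| $p_1(b,b)\rightarrow q(b)$ | $\{h_1\}$ | $h_2:\ p_1(x,x)\rightarrow q(x)$ |
| $p_2(f(a))\rightarrow q(f(f(a)))$ | empty | $h_3:\ p_2(x)\rightarrow q(f(x))$ |
| $p_1(a,b)\rightarrow q(a)$ | $\{h_1,h_2\}$ | $h_4:\ p_1(x,y)\rightarrow q(x)$ |

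The first round deletes an atom, and the third cuts the term $f(a)$. The first target clause subsumes $h_1$, $h_2$ and $h_4$, which have 0, 1 and 2 variables. □

We need one lemma about tight clauses.

**Lemma 3.2** Let $h$ be tight, and let $D$ be an entailed clause with $D\succeq h$. Then $|h|\le|D|$ and $\mathrm{var}(h)\le \mathrm{var}(D)$. If $\mathrm{var}(h)=\mathrm{var}(D)$, then $h\succeq D$.

**Proof.** Since $h$ is tight and $D$ is entailed, $D$ subsumes no cut of $h$. Let $D\theta\subseteq h$. Then $D\theta$ contains the head of $h$ and cannot omit a body atom. So $D\theta=h$, and $|h|\le|D|$.

We claim that each variable $y$ of $h$ equals $x\theta$ for some variable $x$ of $D$. Suppose that $y$ does not. Then $y$ is a proper subterm of some $x\theta$, so it is an argument of a compound term $u$ occurring in $h$. No compound term of $D$ is mapped to $u$ by $\theta$: one of its arguments would be mapped to $y$, and only a variable can be mapped to a variable. Thus every occurrence of $u$ in $D\theta$ lies within a term that $\theta$ substitutes for a variable. Replace $u$ by one new variable throughout these terms, and call the resulting substitution $\theta'$. Then $D\theta'$ is a cut of $h$, a contradiction.

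The claim gives $\mathrm{var}(h)\le\mathrm{var}(D)$. If equality holds, $\theta$ maps the variables of $D$ one-to-one onto those of $h$, and its inverse takes $h$ to $D$. □

**Theorem 3.1** Equivalence and membership queries suffice to exactly learn non-recursive Horn definitions. If $\Sigma$ has $n$ clauses, each with at most $v$ variables, then Learn receives at most $N=n(v+1)$ counterexamples.

**Proof.** While all clauses of $H$ are entailed, a counterexample $e$ must satisfy $\Sigma\models e$ and $H\not\models e$. So, by induction, every round adds a tight clause $g$ with $g\succeq e$.

*Counting the rounds.* Suppose that a round chooses $h$ in line 5. Then $g\succeq h$. Also $h\not\succeq g$, since otherwise $h\succeq e$ and $H\models e$. Lemma 3.2, with $D=g$, gives

$$\mathrm{var}(g)>\mathrm{var}(h). \tag{$*$}$$

Now let $C\in\Sigma$ subsume both the clause $g$ added in some round and an earlier clause $g_0$. Then $C\succeq e$ and $C\succeq g_0$, so $g_0\in P$ by Lemma 2.1. Therefore line 5 is executed, and

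$$\mathrm{var}(g)>\mathrm{var}(h)\ge\mathrm{var}(g_0).$$

So the added clauses that $C$ subsumes have pairwise different numbers of variables. By Lemma 3.2, with $D=C$, these numbers lie in $\{0,\dots,v\}$. By Lemma 3.1, every added clause is subsumed by some $C\in\Sigma$. Hence there are at most $N$ rounds, and then the equivalence query is answered *yes*.

*Cost of a round.* Let $l$ be the largest number of literals in a clause of $\Sigma$, and $k$ the length of the round's counterexample. Line 3 makes at most $N$ tests. By Lemmas 3.1 and 3.2, each $h\in H$ has at most $l$ literals. So by Lemma 2.1, every clause formed in the round has length at most $lk$. Such a clause has at most $lk$ cuts, and each accepted cut shortens it, so Tighten makes at most $(lk)^2$ tests. Each $lgg$ and each cut can be written down in polynomial time. Thus, at every point of the run, the time used is polynomial in the size of $\Sigma$ and the size of the largest counterexample so far. □

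The theorem has the usual consequence for PAC-learning. Angluin's conversion [1] evaluates hypotheses on examples, which is NP-hard for this class. Ten Cate et al. [5] overcame this difficulty in the function-free case. Here Lemma 3.2 removes it.

**Corollary 3.1** With membership queries, non-recursive Horn definitions can be PAC-learned in polynomial time.

**Proof.** Given any positive example $e$, run lines 3–5. If line 5 is executed and $\mathrm{var}(g)=\mathrm{var}(h)$, discard $g$. In this case Lemma 3.2 gives $h\succeq g\succeq e$, so $e$ was not a counterexample. Otherwise add $g$ to $H$. By Lemma 3.2, $(*)$ holds for every clause added through line 5, so the count above still allows at most $N$ additions.

Let $\epsilon$ and $\delta$ be the error and confidence parameters. After $m$ additions, draw $\lceil \epsilon^{-1}\ln(2^{m+1}/\delta)\rceil$ fresh examples, and process the positive ones until one causes an addition. If none does, output $H$. Since $H$ errs only on positive examples, an $H$ with error above $\epsilon$ is output at stage $m$ with probability at most $\delta/2^{m+1}$. These probabilities sum to at most $\delta$. The time is polynomial in $1/\epsilon$, $\ln(1/\delta)$, the size of $\Sigma$ and the size of the largest example drawn. □

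## §4 Discussion

The learnability theorem is due to Reddy and Tadepalli [10]. From them we also take the use of $lgg$ followed by pruning, and the idea of measuring progress by variables. Their analysis introduces condensations and correct hypothesis clauses. It proves that each example reaches a correct clause, and that hypothesis clauses keep distinct target clauses under every insertion and revision. This takes five lemmas (their Lemmas 3.2–3.6) before the count begins. Here Lemma 3.2 takes their place. The only invariant is that stored clauses are tight, and the count compares two clauses in a single round.

The bound $n(v+1)$ is also stated in [10], but it does not hold for that algorithm when function symbols are present. Take $\Sigma=\{\rightarrow q(x)\}$, so that $n=v=1$, and give counterexamples with empty bodies and heads

$$q(f^r(a)),\ q(f^{r-1}(a)),\ \dots,\ q(a).$$

Pruning that only deletes literals has no effect on these. The successive hypotheses are $q(f^r(a))$, $q(f^{r-1}(x))$, $\dots$, $q(x)$, and all $r+1$ counterexamples are used. This does not contradict their theorem, since the first counterexample is long, but that algorithm needs a further argument about the lengths of terms. With tight clauses the bound holds as stated.

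The closest later work is that of ten Cate, Dalmau and Kolaitis [4] on GAV schema mappings, together with the treatments of conjunctive queries and their unions in [3, 5]. These concern function-free clauses, for which $lgg$ is a direct product and our tight clauses correspond to their critical ones. The function-free case of Lemma 3.2 is in substance the counting step used in [4]. As in [10], that learner revises its clauses in place, and the analysis has to track them against the target clauses.

Khardon [7] and Arias and Khardon [2] learn classes that permit recursion, with bounds exponential in the arity and the number of variables. The replacement of a term by a new variable comes from the minimization procedure of [2]. What we add is the observation that this step makes the number of variables a valid measure of progress for arbitrary terms, and the choice in line 5, which lets that one measure bound the whole run.

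We have not tried to economize on membership queries. Our bound of $N(N+l^2k^2)$, with $k$ the length of the longest counterexample, is a larger polynomial than the one stated in [10].

The final hypothesis may have up to $N$ clauses, but it is easily reduced to at most $n$: delete every clause that was ever chosen in line 5. Each deleted clause is subsumed by a later one, so the result is still equivalent to $\Sigma$. To count the remaining clauses, suppose that $C\in\Sigma$ subsumes a new clause $g$ and some earlier clauses. All of these earlier clauses lie in $P$, and the chosen $h$ is among them because $C\succeq g\succeq h$. Having the most variables, $h$ is the latest of them. Thus, of the clauses that $C$ subsumes, only the last one added can remain.
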